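\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Waste}{\mathsf{Waste}}
\newcommand{\Slack}{\mathsf{Slack}}
\newcommand{\Conf}{\mathsf{Conf}}

\title{The exact cost per decoy in Bayesian private sequential learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner uses comparison queries to locate a uniformly distributed target in an interval of length $\epsilon$. An eavesdropper who sees only the queries must be unable to locate it in an interval of length $\delta$ with probability above $1/L$. Xu, Xu and Yang determined the optimal number of queries up to an additive gap of about $4L$. We show that it equals
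\[
\log\frac1{L\delta}+L\Big(k+3-\frac{2^{k+1}\epsilon}{\delta}\Big)+O(\log^2L),\qquad k=\Big\lfloor\log\frac\delta\epsilon\Big\rfloor,
\]
whenever $1/\delta\ge L+2\log L$ and the ratio $\delta/\epsilon\ge2$ is an integer or is at least $L$. For the remaining ratios there is a further error of at most $2L\epsilon/\delta$. The lower bound loses only two queries against this formula and holds for all parameters. For integer ratios, the coefficient of $L$ is one plus the mean length of a Huffman code for $\delta/\epsilon$ equally likely symbols. We also find the exact query complexity at $\delta=1/L$ for every $\epsilon\le\delta/2$, and show that the coefficient is different there.
\end{abstract}

\section{Introduction}

An efficient search places its queries near the object it is looking for, and so reveals that object to anyone who watches. The Private Sequential Learning model of Tsitsiklis, Xu and Xu~\cite{TXX} measures the cost of preventing this. A learner asks questions of the form ``is $X^*\ge q$?'' about a target $X^*\in[0,1]$ and must estimate it within $\epsilon/2$. An adversary sees the questions but not the answers, and should come within $\delta/2$ of $X^*$ with probability at most $1/L$. For example, a firm may run public price experiments while hoping to keep the eventual price from a competitor.

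We consider the Bayesian setting, in which $X^*$ is uniform. Write $N(\epsilon,\delta,L)$ for the optimal number of queries and $D=\delta/\epsilon$. All logarithms are in base $2$. Xu, Xu and Yang~\cite[Theorem~1]{XXY} proved that for $2\epsilon\le\delta\le1/L$,
\begin{equation}\label{eq:old}
\Big\lfloor\log\frac1{L\delta}\Big\rfloor+L(\log D-2)-1\le N(\epsilon,\delta,L)\le\Big\lfloor\log\frac1{L\delta}\Big\rfloor+L(\lceil\log D\rceil+2)-1 .
\end{equation}
The learner in effect maintains $L$ candidate locations, or \emph{decoys}, and the coefficient of $L$ is the cost of each one. The bounds~\eqref{eq:old} leave an uncertainty of at least four queries per decoy. For bounded $D$, this is of the same order as the cost itself.

\medskip
\noindent{\bf Our contributions.}
\begin{enumerate}
\item We identify the cost per decoy as
\begin{equation}\label{eq:G}
G(D)=k+3-\frac{2^{k+1}}{D},\qquad k=\lfloor\log D\rfloor .
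\end{equation}
This value is exact for every integer $D$ and correct within $2/D$ for every real $D$, unless $\delta$ is extremely close to $1/L$. For integer $D$, and for all $D\ge L$, the gap in~\eqref{eq:old} drops from $4L$ to $O(\log^2L)$.
\item At the endpoint $\delta=1/L$ we determine $N(\epsilon,\delta,L)$ exactly. The cost per decoy is then $\min\{D,\lceil\log D\rceil+1\}$, so the exception above is necessary.
\end{enumerate}

\emph{Methodological contribution.} We show that, after a change of measure, every private strategy carries a random $\delta$-separated set of decoys. The lower bound then becomes a problem of charging queries to decoys, in which we can exploit the interference between neighboring decoys.

\subsection{Comparison with prior work}

Tsitsiklis, Xu and Xu~\cite{TXX} introduced replicated bisection, which copies one bisection search into $L$ intervals. Xu~\cite{Xu} proved that it is optimal to first order as $\epsilon\to0$, using an adversary who guesses a randomly chosen query. The closest work is~\cite{XXY}, whose bounds~\eqref{eq:old} are the best we know of. We take two ideas from it. The learner should first narrow the search to a region of length about $L\delta$, and the lower bound should disregard the first $\lfloor\log(1/(L\delta))\rfloor$ queries. The same authors later extended the model to convex optimization~\cite{XXY2}, where their Bayesian bounds again differ by at least a multiple of $L$. We do not treat the deterministic, noisy or multidimensional models of~\cite{XXY}.

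We also use several classical tools: Huffman trees and Kraft's inequality~\cite{CT}, the splitting lemma of Aumann and Maschler~\cite{AM}, the pivotal method of Deville and Till\'e~\cite{DT}, and Madow's systematic sampling~\cite{Madow}.

\subsection{Summary of main results}

The function $G$ is continuous and satisfies $\log D+1\le G(D)\le\log D+1.09$. Our lower bound therefore exceeds that of~\eqref{eq:old} by at least $3L-1$ queries for all parameters. Our upper bound improves on~\eqref{eq:old} for large $L$. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $D=3$ & $D=5$ & $D=6$ & $D=100$\\ \hline
Upper bound of \cite{XXY} & $4$ & $5$ & $5$ & $9$\\
Lower bound of \cite{XXY} & $-0.42$ & $0.32$ & $0.58$ & $4.64$\\ \hline
Exact value for $1/\delta\ge L+2\log L$ & $8/3$ & $17/5$ & $11/3$ & $7.72$\\
Exact value for $1/\delta=L$ & $3$ & $4$ & $4$ & $8$\\ \hline
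\end{tabular}
\caption{The coefficient of $L$ in $N(\epsilon,\delta,L)-\log(1/(L\delta))$.}\label{tab}
\end{table}

\section{New insights and algorithmic ideas}

Suppose $D$ is an integer. A decoy needs one query to mark off an interval of length $\delta$, and a Huffman search inside that interval takes $G(D)-1$ queries on average. The budget, however, is a worst-case budget. If all $L$ searches are copies of each other, they all take a long branch at the same time. If they are independent, some neighboring decoys end up within $\delta$ of each other, and the adversary's success probability doubles. We divide the decoys into $O(\log L)$ groups that follow different branches, and separate the groups by discarding $O(\log L)$ spare intervals during the search. At $\delta=1/L$ there is no room for spares, which explains the higher cost there.

The lower bounds in~\cite{Xu,XXY} count the queries that an accurate learner must place within $\delta/2$ of $X^*$. That count cannot give $G(D)$. Bisection down to length exactly $\epsilon$ places at most $\sum_{j\ge1}\min\{1,D2^{-j}\}=k+D/2^k$ such queries on average, which is less than $G(D)$ unless $D$ is a power of two. The count misses a geometric constraint: two adjacent intervals shorter than $\delta$ cannot both be certain to hold a uniformly placed decoy. A learner who uses such intervals must sometimes query one that turns out to be empty. We show that these losses cancel whatever the shorter intervals save.

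\paragraph{Organization} Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:strategy} constructs the querying strategy, and Section~\ref{sec:outline} outlines the lower bound. Section~\ref{sec:concl} lists open questions. Complete proofs are in the appendix.

\section{Problem formulation}\label{sec:model}

We use the noiseless Bayesian model of~\cite{TXX,XXY}. The target $X^*$ is uniform on $[0,1]$, and the learner has an independent random seed $Y$. Each query $q_t\in[0,1]$ is a function of $Y$ and the earlier responses, and its response is $r_t=\ind\{X^*\ge q_t\}$. The learner's estimator $\widehat X$ is a function of $Y$ and all responses. The adversary knows the strategy and forms an estimator $\widetilde X$ from the query sequence $q$ alone. A strategy is
\begin{itemize}
\item \emph{$\epsilon$-accurate} if $\PP\{|\widehat X-X^*|\le\epsilon/2\}=1$;
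\item \emph{$(\delta,L)$-private}, for an integer $L\ge2$, if $\PP\{|\widetilde X-X^*|\le\delta/2\}\le1/L$ for every $\widetilde X$.
\end{itemize}
Then $N(\epsilon,\delta,L)$ is the least $n$ for which some strategy with both properties never uses more than $n$ queries.

The first $t$ queries cut $[0,1)$ into half-open intervals, which we call the \emph{cells at time $t$}. The first $t$ responses tell the learner which of them contains $X^*$. We write $|v|$ for the length of an interval $v$, and $\#A$ for the size of a finite set $A$.

\section{Main results}\label{sec:results}

\begin{theorem}[Cost per decoy]\label{thm:main}
Suppose $2\epsilon\le\delta\le1/L$. Let $D=\delta/\epsilon$ and $\Delta=1/\delta-L$, and let $k$ and $G(D)$ be as in~\eqref{eq:G}. Then
\begin{equation}\label{eq:main}
-2\le N(\epsilon,\delta,L)-\log\frac1{L\delta}-L\,G(D)\le(\log L+5)^2+4L\,2^{-\Delta/2}+\frac{2L}{D}\,\ind\{D\notin\mathbb N\}.
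\end{equation}
If $D$ is an integer and $1/\delta\ge L(L+1+2k)$, the right-hand side may be replaced by $k^2+7k+5$.
\end{theorem}

The term $4L2^{-\Delta/2}$ is at most $4$ once $1/\delta\ge L+2\log L$. This gives the formula in the abstract. By the last sentence of the theorem, for a fixed integer ratio and small $\delta$ the gap does not grow with $L$ at all. For instance, if $\delta=3\epsilon\le1/(L(L+3))$, then
\[
\log\frac1{L\delta}+\frac{8L}3-2\le N(\epsilon,\delta,L)\le\log\frac1{L\delta}+\frac{8L}3+13 .
\]

\begin{theorem}[The endpoint]\label{thm:end}
If $2\epsilon\le\delta=1/L$, then
\[
N(\epsilon,\delta,L)=\min\Big\{\Big\lceil\frac1\epsilon\Big\rceil,\;L\big(\lceil\log D\rceil+1\big)\Big\}-1 .
\]
\end{theorem}

Thus at the endpoint the better of grid search and replicated bisection is exactly optimal. If $D$ is an integer that is not a power of two, this value exceeds $LG(D)$ by $L(2^{k+1}/D-1)-1$. Hence the term involving $\Delta$ cannot be removed from~\eqref{eq:main}.

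\section{The querying strategy}\label{sec:strategy}

We describe the strategy through the beliefs that it induces. A \emph{plan} is a finite rooted tree of states with transition probabilities $p(H'\mid H)$. Each state $H$ carries a probability density $f_H$ on $[0,1)$, equal to $1$ at the root. Each nonterminal state also carries a batch of queries. We require that for every nonterminal $H$:
\begin{enumerate}[(a)]
\item $\sum_{H'}p(H'\mid H)f_{H'}=f_H$;
\item for each child $H'$, the density $f_{H'}$ is constant on the cells cut by the batches of $H$ and its ancestors.
\end{enumerate}
The next lemma is the splitting lemma of~\cite{AM}, for a learner who knows only the cell of $X^*$.

\begin{lemma}\label{lem:split}
The learner can follow any plan so that, given the terminal state $H$, the target has density $f_H$.
\end{lemma}
\begin{proof}
After submitting the batch of $H$, she moves to $H'$ with probability $p(H'\mid H)f_{H'}(X^*)/f_H(X^*)$. These numbers sum to one by (a), and she can compute them by (b). The product along a path telescopes. So the probability of reaching $H$ given $X^*=x$ is proportional to $f_H(x)$.
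\end{proof}

Fix integers $R\ge2$, $0\le J\le\kappa:=\lfloor\log R\rfloor$ and $T\ge L':=L+2J$. Divide $[0,1)$ into $T$ equal \emph{base intervals} $I_1,\dots,I_T$.

\paragraph{The search tree} Take the complete binary tree of depth $\kappa$ and split its leftmost $R-2^\kappa$ leaves once more. Identify the $R$ leaves, in order, with $R$ equal pieces of a base interval. Each node then has a copy in each $I_i$. Call the leaves of depth $\kappa+1$ \emph{deep}. They form a fraction $P=2-2^{\kappa+1}/R$ of all leaves, so $G(R)=1+\kappa+P$.

Call a node \emph{mixed} if it contains both deep and other leaves. There is at most one mixed node at each depth, and none at depth $\kappa$ or more. Fix a path $\tau_0,\dots,\tau_\kappa$ from the root that contains all mixed nodes. Let $\tau_j'$ be the sibling of $\tau_j$, and let $p_j$ be the fraction of leaves under $\tau_j$. A node at depth $j\le\kappa$ has between $2^{\kappa-j}$ and $2^{\kappa-j+1}$ leaves, so
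\begin{equation}\label{eq:p}
p_j\le2^{1-j},\qquad 1/3\le p_j/p_{j-1}\le2/3 .
\end{equation}

\paragraph{Stage 1: select $L'$ base intervals} We use pivotal rounding~\cite{DT}. A \emph{block} consists of $t$ consecutive base intervals and an integer quota $0\le c\le t$. It carries mass $c/L'$, spread uniformly. Start from the single block with $t=T$ and $c=L'$.

While some block has $0<c<t$, query the point that divides it into $t_1=\lfloor t/2\rfloor$ and $t_2=\lceil t/2\rceil$ base intervals. Draw $c_1\in\{\max(0,c-t_2),\min(c,t_1)\}$ with mean $ct_1/t$, and give the two parts quotas $c_1$ and $c-c_1$. At least one part is then empty or full, so this loop makes at most $\lceil\log T\rceil$ queries. Finally, query the boundaries between base intervals inside the full blocks, which takes at most $L'-1$ queries. The density is now uniform on $L'$ base intervals, whose index set we call $A_0$.

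\paragraph{Stage 2: form groups} A \emph{group} $(A,\tau,c)$ carries mass $c/L$, spread uniformly over the copies of the node $\tau$ in the intervals $I_i$, $i\in A$. Start from $(A_0,\tau_0,c_0)$ with $c_0=L$. For $j=1,\dots,J$ we have $\#A_{j-1}=c_{j-1}+2(J-j+1)$, and we proceed as follows.
\begin{enumerate}
\item Query the splitting point of $\tau_{j-1}$ in every $I_i$ with $i\in A_{j-1}$.
\item Round $c_{j-1}p_j/p_{j-1}$ up or down at random, preserving its mean, to get $c_j$. Put $c_j'=c_{j-1}-c_j$.
\item Place $A_{j-1}$ in increasing order around a circle, and start at a uniformly random element. Let $A_j'$ be the first $c_j'$ elements, and discard the next element. Let $A_j$ be the following $c_j+2(J-j)$ elements, and discard the last one.
\item Replace $(A_{j-1},\tau_{j-1},c_{j-1})$ by $(A_j',\tau_j',c_j')$ and $(A_j,\tau_j,c_j)$.
\end{enumerate}
At the end there are $J+1$ groups, and each has $\#A=c$.

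\paragraph{Stage 3: replicated search in each group} While the node $\tau$ of some group is not a leaf, query its splitting point in all intervals of that group. Then move the whole group to one child of $\tau$, chosen with probability proportional to its length.

\begin{proposition}\label{prop}
This plan gives a $1/(TR)$-accurate and $(1/T,L)$-private strategy with at most
\[
\lceil\log T\rceil+L\,G(R)+J^2+6J+2+2^{1-J}L\,\ind\{J<\kappa\}
\]
queries. If $L'$ divides $T$, Stage 1 can be modified so that the first term becomes $\lceil\log(T/L')\rceil$.
\end{proposition}

\section{Lower bound proof strategy}\label{sec:outline}

Measure lengths in units of $\delta$. We first replace the target by a random $1$-separated set $S$ with at least $L$ points on average. Each query then has one unit of credit to hand out to the points of $S$.

A query that splits a cell of length at most $1$ gives its credit to the point in that cell, if there is one. A query that splits a longer cell divides its credit in two. A share $s=2^k/D$ goes to the point, if any, in a unit window around the query. The remaining $1-s$ is offered to the points on both sides of the query.

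Kraft's inequality shows that a point collects $G(D)$ on average, up to a boundary term (Lemma~\ref{lem:credit}). The difficulty is that the share $1-s$ may be collected twice. Lemma~\ref{lem:conf} shows that, in expectation, the credit collected twice is at most the credit that nobody collects.

\section{Conclusion and future work}\label{sec:concl}

For integer ratios $D$, and away from the endpoint $\delta=1/L$, each decoy costs one query plus the mean length of a Huffman code on $D$ symbols. Three questions remain. For bounded non-integer $D$ our gap is still linear in $L$, with coefficient at most $2/D$. We do not know whether the $O(\log^2L)$ term can be made an absolute constant. Finally, we have not determined the cost per decoy when $1/\delta-L$ is positive and bounded.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop}]
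{\bf Validity of the plan.} Condition (b) holds because every density changes value only at points already queried. Condition (a) is immediate in Stages 1 and 3. In Stage 2, given $c_j$, the random rotation puts each $i\in A_{j-1}$ in $A_j$ with the same probability. So the expected new mass of the copy of $\tau_j$ in $I_i$ is
\[
\frac{\E c_j}{L\cdot\#A_{j-1}}=\frac{c_{j-1}}{L\cdot\#A_{j-1}}\cdot\frac{p_j}{p_{j-1}},
\]
which is its old mass. The same holds for $\tau_j'$. Hence Lemma~\ref{lem:split} applies.

{\bf Accuracy.} Given the terminal state, $X^*$ is uniform on $L$ leaf copies of length $1/(TR)$. Each is a cell, so the learner knows which one contains $X^*$ and reports its midpoint.

{\bf Privacy.} The left endpoints of these $L$ cells are pairwise at least $1/T$ apart. Within a group this holds because they differ by nonzero multiples of $1/T$. Across groups, the discarded elements ensure that every index in $A_j'$ differs by at least $2$ from every index in $A_j$, and all later groups are subsets of $A_j$.

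Consequently, for each offset $u\in[0,1/(TR))$, a half-open interval of length $1/T$ contains at most one of the $L$ points at offset $u$ from these endpoints. Such an interval has conditional probability at most $1/L$. The queries are a function of the terminal state, so the strategy is $(1/T,L)$-private.

{\bf Query complexity.} Stage 1 uses at most $\lceil\log T\rceil+L+2J-1$ queries. The two intervals discarded in step $j$ of Stage 2 have received $j$ queries each, for a total of $J(J+1)$. Each of the $L$ surviving intervals receives $\kappa$ queries, and one more if it ends at a deep leaf.

Put $e_j=c_j-Lp_j$. Then $e_0=0$ and $|e_j-(p_j/p_{j-1})e_{j-1}|\le1$. By~\eqref{eq:p} and induction, $|e_j|\le3$ and $|e_{j-1}-e_j|\le3$. So after Stage 2 the size of each group is within $3$ of $L$ times the fraction of leaves under its node. These nodes are disjoint. Only $\tau_J$ can be mixed, and only if $J<\kappa$. The number of intervals that end at a deep leaf is therefore at most
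\[
LP+3(J+1)+2^{1-J}L\,\ind\{J<\kappa\}.
\]
Adding the contributions gives the stated bound.

If $L'$ divides $T$, replace the loop in Stage 1 by ordinary binary search among $T/L'$ blocks of $L'$ base intervals each.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Put $\ell=\log L$ and $J_0=\min\{\lceil\ell\rceil,\lfloor\Delta/2\rfloor\}$, so that $L+2J_0\le\lfloor1/\delta\rfloor$. In Cases 1 and 2 we take $J=\min\{J_0,\kappa\}$. Then
\[
J^2+6J+2\le\ell^2+8\ell+9,\qquad 2^{1-J}L\,\ind\{J<\kappa\}\le2^{1-J_0}L\le2+4L2^{-\Delta/2}.
\]
By the \emph{excess} we mean the number of queries minus $\log(1/(L\delta))+LG(D)$.

{\bf Case 1: $D\notin\mathbb N$, or $D\ge L$, or $1/\delta\in\mathbb N$.} Apply Proposition~\ref{prop} with $T=\lfloor1/\delta\rfloor\ge L$ and $R=\lceil1/(T\epsilon)\rceil$. The strategy is $\epsilon$-accurate and $(\delta,L)$-private, and $D\le R\le D(1+1/L)+1$. The function $G$ is continuous, and $0\le G'(x)\le2/x$ away from powers of two. Hence $LG(R)\le LG(D)+2+2L/D$. Since $\lceil\log T\rceil\le\log(1/(L\delta))+\ell+1$, the excess is at most
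\[
\ell^2+9\ell+14+4L2^{-\Delta/2}+2L/D .
\]
If $D\ge L$, the last term is at most $2$. If $D$ and $1/\delta$ are both integers, then $R=D$ and the last term can be omitted. This proves~\eqref{eq:main} in Case 1.

For the other cases we enlarge the domain. Suppose $D\in\mathbb N$ and $1\le T\delta\le1+1/L$. Take the strategy of Proposition~\ref{prop} with $R=D$ and privacy level $L+1$, scaled to $[0,T\delta)$. Run it on our target, omitting the queries above $1$, whose responses are known. This strategy is $\epsilon$-accurate. The true prior density is at most $T\delta$ times the uniform density on $[0,T\delta)$. So any adversary succeeds with probability at most $T\delta/(L+1)\le1/L$.

{\bf Case 2: $D\in\mathbb N$, $D<L$ and $1/\delta\notin\mathbb N$.} Enlarge the domain with $T=\lceil1/\delta\rceil\ge L+1+2J_0$, noting that $T\delta\le1+\delta\le1+1/L$. Since $\lceil\log T\rceil=\lceil\log(1/\delta)\rceil$ and $G(D)\le\ell+2$, the excess is at most
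\[
(\ell+1)+(\ell+2)+(\ell^2+8\ell+9)+4+4L2^{-\Delta/2}\le(\ell+5)^2+4L2^{-\Delta/2}.
\]

{\bf The last assertion of the theorem.} Enlarge the domain with $J=k$, $L'=L+1+2k$ and $T=L'\lceil1/(L'\delta)\rceil$. By assumption $T\delta\le1+L'\delta\le1+1/L$. Since $L'$ divides $T$, the excess is at most $1+G(D)+k^2+6k+2\le k^2+7k+5$.
\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

Fix an $\epsilon$-accurate and $(\delta,L)$-private strategy with at most $n$ queries. By appending queries at $0$, we may assume that it always makes exactly $n$. Rescale so that $X^*$ is uniform on $[0,1/\delta)$ and the adversary chooses an interval of length $1$. Put
\[
h=1/D\le\tfrac12,\qquad s=2^kh\in(\tfrac12,1],\qquad\eta=1-s,\qquad G=G(D)=k+1+2\eta .
\]
Let $\mathcal F_t=\sigma(q_1,\dots,q_t)$, and let $\mu_t$ be the law of $X^*$ given $\mathcal F_t$. Given the seed and the first $t$ responses, $X^*$ is uniform on its cell at time $t$, and the next query (or $\widehat X$, if $t=n$) is determined. This has two consequences:
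\begin{enumerate}
\item[(F1)] For $1\le t\le n$, $\mu_t$ has a density that is constant on each cell at time $t-1$.
\item[(F2)] Almost surely, the cell of $X^*$ at time $n$ has length at most $h$.
\end{enumerate}
By (F2), $2^n\ge1/\epsilon$. In particular $n>K:=\lfloor\log(1/(L\delta))\rfloor$.

\medskip
{\bf Step 1: construct the decoys.} Let $M=\max_z\mu_n([z,z+1])>0$. An adversary who picks the leftmost maximizing interval in the domain succeeds with probability $\E M$. Hence $L^*:=1/\E M\ge L$.

\begin{lemma}\label{lem:decoy}
There is a joint law $\QQ$ of the query sequence $q$ and a finite set $S\subset[0,1/\delta)$ such that:
\begin{enumerate}[(i)]
\item distinct points of $S$ are at least $1$ apart;
\item $\E_\QQ\sum_{x\in S}f(x,q)=L^*\,\E f(X^*,q)$ for every bounded measurable $f$;
\item the measure $A\mapsto\E_\QQ[\#(S\cap A)\mid\mathcal F_t]$ has a density, called the \emph{intensity}, that is constant on each cell at time $t-1$.
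\end{enumerate}
\end{lemma}
\begin{proof}
Under $\QQ$, let $q$ have density $L^*M$ with respect to its original law. Given $q$, use systematic sampling~\cite{Madow}. Let $F$ be the distribution function of $\mu_n$, let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and let $U$ be an independent uniform variable on $(0,1)$. Set
\[
S=\{F^{-1}(M(U+j)):\ j=0,1,2,\dots,\ M(U+j)<1\}.
\]
If $x<x'$ are consecutive points and $z<x$, then $F(x')-F(z)>M$, so $x'-z>1$. This proves (i). Given $q$, the mean of $\#(S\cap A)$ is $\mu_n(A)/M$, which proves (ii). For $\mathcal E\in\mathcal F_t$, part (ii) gives
\[
\E_\QQ[\ind_{\mathcal E}\,\#(S\cap A)]=L^*\E[\ind_{\mathcal E}\,\mu_t(A)]=\E_\QQ\Big[\ind_{\mathcal E}\,\frac{\mu_t(A)}{\E[M\mid\mathcal F_t]}\Big].
\]
Now (iii) follows from (F1).
\end{proof}

By (i), a half-open interval of length at most $1$ holds at most one point of $S$. By (ii) and (F2), $\QQ$-almost surely every point of $S$ lies in a final cell of length at most $h$.

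\medskip
{\bf Step 2: charge the queries to the decoys.} The cells at times $K,\dots,n$ are the \emph{nodes} of a binary forest whose roots are the cells at time $K$. At most $n-K$ nodes are split. Call a node \emph{short} if its length is at most $1$, and \emph{long} otherwise. Call $z$ a \emph{major point} if a long node is split at $z$. In that case let $W_z$ be the half-open unit interval inside that node whose center is nearest to $z$. If both children have length at least $1/2$, then $W_z$ is centered at $z$.

For $0<a\le1$ define
\[
\lambda(a)=\eta-\frac{(a-s)_+}{a},\qquad\Lambda(a)=(1-a)\min\Big\{1,\frac sa\Big\}.
\]
Then $0\le\lambda\le\eta$ and $\lambda\le\Lambda$, and $\Lambda$ is decreasing.

Let $x$ be a point whose final cell is short, and let $u(x)$ be the largest short node containing it. Each endpoint $z$ of $u(x)$ is either a major point or an endpoint of the root containing $x$. Let $v(x,z)$ be the smallest node that contains $x$ and has $z$ as an endpoint. This node is either a leaf, or it is split with $x$ in the child that does not touch $z$. We say that $x$ \emph{claims} the amount $\lambda(|v(x,z)|)$ at $z$. Define
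\begin{itemize}
\item $d(x)$: the number of split short nodes that contain $x$;
\item $m(x)$: the number of major points $z$ with $x\in W_z$;
\item $B(x)$: the sum of the two claims of $x$, of which $B_0(x)$ is claimed at endpoints of the root.
\end{itemize}
The \emph{credit} of $x$ is $f(x,q)=d(x)+s\,m(x)+B(x)-B_0(x)$. If the final cell of $x$ is long, set $f(x,q)=0$.

At a major point, at most one point of $S$ from each side makes a claim. If two do, we call this a \emph{conflict}, and its \emph{cost} is the smaller of the two claims. Let $\Conf$ be the total cost of all conflicts. Let $\Waste$ count the split short nodes disjoint from $S$, and let $\Slack$ count the major points $z$ with $W_z\cap S=\emptyset$. If $n_{\rm s}$ short nodes and $n_{\rm l}$ long nodes are split, then
\[
n_{\rm s}=\sum_{x\in S}d(x)+\Waste,\qquad n_{\rm l}=\sum_{x\in S}m(x)+\Slack,\qquad \eta\,n_{\rm l}\ge\sum_{x\in S}\big(B(x)-B_0(x)\big)-\Conf .
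\]
The last inequality holds because every claim is at most $\eta$. Since $s+\eta=1$,
\begin{equation}\label{eq:account}
n-K\ge\sum_{x\in S}f(x,q)+\Waste+s\cdot\Slack-\Conf .
\end{equation}

{\bf Step 3: bound the expected credit.}

\begin{lemma}\label{lem:credit}
$\E f(X^*,q)\ge G-(1+\eta)\,\delta2^K$.
\end{lemma}
\begin{proof}
Fix the seed. For each $x$, consider the nodes that contain $x$ in the run with target $x$. As $x$ varies, these nodes form a deterministic binary forest, namely the learner's search tree below time $K$. It has at most $2^K$ roots, which partition $[0,1/\delta)$. By (F2), for almost every seed all its leaves have length at most $h$. The credit of $x$ depends only on the nodes containing $x$ and their splitting points, so we may compute it in this forest.

For a short node $v$, let $\Pi(v)$ be the total length of the split nodes contained in $v$. Equivalently, $\Pi(v)=\sum_w|w|\,j_w$, where $w$ runs over the leaves under $v$ and $j_w$ is the depth of $w$ below $v$. Since $i+1\le2^i$ for every integer $i$, we have $|w|(k+1-j_w)\le h2^{k-j_w}=s2^{-j_w}$. As $\sum_w2^{-j_w}=1$, this gives $\Pi(v)\ge(k+1)|v|-s$. In fact,
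\begin{equation}\label{eq:kraft}
\Pi(v)\ge(k+1)|v|-s+\sum_{\text{split }v'\subseteq v}(|v'|-s)_+ .
\end{equation}
If $|v|\le s$, the sum vanishes. If $|v|>s$, then $v$ has children $v_1,v_2$, and~\eqref{eq:kraft} follows by induction from $\Pi(v)=|v|+\Pi(v_1)+\Pi(v_2)$.

Now let $u$ be a maximal short node and $x\in u$. The claim of $x$ at $z$ is less than $\eta$ only if $|v(x,z)|>s$. In that case $v(x,z)$ is split and $x$ lies in the child away from $z$. The two endpoints of $u$ cannot give the same such node, since $x$ lies in only one child. Therefore
\[
\int_u(2\eta-B(x))\,dx\le\sum_{\text{split }v\subseteq u}|v|\big(\eta-\lambda(|v|)\big)=\sum_{\text{split }v\subseteq u}(|v|-s)_+ .
\]
Since $\int_ud=\Pi(u)$, combining this with~\eqref{eq:kraft} gives $\int_u(d+B)\ge G|u|-s$.

Suppose a root $I$ is partitioned into $r$ maximal short nodes. Then it contains $r-1$ long nodes, all of them split, so $\int_Im=r-1$. Also $\int_IB_0\le2\eta$, since the points claiming at an endpoint of $I$ lie in one short node. Hence
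\[
\int_If\ge G|I|-sr+s(r-1)-2\eta=G|I|-(1+\eta).
\]
Sum over the roots, multiply by the prior density $\delta$, and average over the seed.
\end{proof}

{\bf Step 4: pay for the conflicts.}

\begin{lemma}\label{lem:conf}
$\E_\QQ\Conf\le\E_\QQ[\Waste+s\cdot\Slack]$.
\end{lemma}
\begin{proof}
Consider a conflict between $x$ and $x'$ at $z$. Since $|x-x'|\ge1$, the half-open intervals $v(x,z)$ and $v(x',z)$ have total length greater than $1\ge2h$. So they are not both leaves. Assign the conflict to the first query that splits one of them.

Suppose $t>K$ and $q_t$ splits a short node $v$. For an endpoint $z$ of $v$, call the child of $v$ that touches $z$ the \emph{near} child and the other the \emph{far} child. Define
\begin{itemize}
\item $C_t$: the total cost of the conflicts assigned to $q_t$;
\item $V_t=\ind\{v\cap S=\emptyset\}$;
\item $Z_t$: the number of major endpoints $z$ of $v$ such that $W_z\cap S=\emptyset$ and the far child meets $S$.
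\end{itemize}
For all other $t$, set these to zero. Then $\sum_tC_t=\Conf$ and $\sum_tV_t=\Waste$. The short nodes that touch a given $z$ from a given side are nested. Their far children are thus disjoint subsets of one short node, and at most one of them meets $S$. This gives $\sum_tZ_t\le2\cdot\Slack$. Writing $\E_t$ for $\E_\QQ[\,\cdot\mid\mathcal F_t]$, it suffices to prove
\begin{equation}\label{eq:local}
\E_tC_t\le\E_tV_t+\tfrac s2\,\E_tZ_t .
\end{equation}

Let $a=|v|$. For a major endpoint $z$ of $v$, let $w_z$ be the cell at time $t-1$ on the other side of $z$. The intervals $v$, $w_z$, $W_z$ and the children of $v$ are $\mathcal F_t$-measurable.

Take a conflict at $z$ that is assigned to $q_t$, labeled so that $v=v(x,z)$. Then $x$ is in the far child of $v$. The node $v(x',z)$ has not yet been split, so it is contained in $w_z$. With $\beta=|x'-z|$, we obtain
\begin{equation}\label{eq:conf}
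x'\in w_z,\qquad1-a\le\beta\le|v(x',z)|\le1,\qquad\text{cost}\le\Lambda(\max\{a,\beta\}).
\end{equation}
If $a=1$ then $C_t=0$, so assume $a<1$. Let $\rho$ be the intensity on $v$, and define $\omega\ge0$ by
\[
\E_tV_t=1-\rho a=(1-a)\,\omega .
\]
Call a major endpoint $z$ of $v$ \emph{active} if $|w_z|\ge1-a$. By~\eqref{eq:conf}, only active endpoints contribute to $C_t$. For active $z$, the unit interval made of $v$ and the adjacent part of $w_z$ holds at most one point of $S$. Hence
\begin{equation}\label{eq:omega}
\text{the intensity on $w_z$ is at most $\omega$.}
\end{equation}

We have two bounds on $\E_tC_t$. The point of $S$ in $v$, if there is one, lies in the far child for only one endpoint. Therefore
\begin{equation}\label{eq:b1}
\E_tC_t\le\Lambda(a)\,\rho a .
\end{equation}
Summing instead over $x'$ at both endpoints, \eqref{eq:conf} and~\eqref{eq:omega} give
\[
\E_tC_t\le2\omega\int_{1-a}^1\Lambda(\max\{a,\beta\})\,d\beta .
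\]
If $a\le1/2$, the right side is at most $\omega a^2\le\omega(1-a)$, because $\Lambda(\beta)\le1-\beta$. This proves~\eqref{eq:local} for such $a$. If $a>1/2$, we use $\int_a^1\Lambda\le\Lambda(a)(1-a)/2$ to get
\begin{equation}\label{eq:b2}
\E_tC_t\le2\omega\Lambda(a)\Big(2a-1+\frac{1-a}2\Big)=\Lambda(a)\,(3a-1)\,\omega .
\end{equation}
This proves~\eqref{eq:local} for $a\le2/3$.

It remains to treat $2/3<a<1$, where $\Lambda(a)\le s(1-a)/a\le s/2$. If $z$ is major and $|w_z|>1/2$, then $W_z$ is centered at $z$, because the long node split at $z$ contains $v\cup w_z$. Call an active endpoint $z$ \emph{wide} if $|w_z|>1/2$ and the near child has length at most $1/2$.

\emph{Case 1: no endpoint is wide.} By~\eqref{eq:conf} and~\eqref{eq:omega}, the conflicts with $\beta\le1/2$ have total expected cost at most $2\Lambda(a)\omega(a-1/2)\le(1-a)\omega$.

Now take a conflict at $z$ with $\beta>1/2$. Then $|w_z|>1/2$, so the near child is longer than $1/2$, and $|x-z|>1/2$. The centered window $W_z$ lies in $v\cup v(x',z)$. The only points of $S$ in this union are $x$ and $x'$, and both are outside $W_z$. Thus $z$ is counted by $Z_t$, while the conflict costs at most $s/2$. This proves~\eqref{eq:local}.

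\emph{Case 2: some endpoint $z$ is wide.} Suppose $v$ has a point of $S$ at distance more than $1/2$ from $z$, and $w_z$ has none at distance in $[1-a,1/2]$ from $z$. The point in $v$ is then in the far child. By separation, $w_z$ has no point at distance less than $1-a$ either. So $W_z\cap S=\emptyset$ and $Z_t\ge1$. By~\eqref{eq:omega},
\begin{equation}\label{eq:Z}
\E_tZ_t\ge(\rho-\omega)_+\,(a-\tfrac12).
\end{equation}
Put $\theta=(3a-2)/(2a-1)\in(0,1)$, so that $\theta a+(1-\theta)(3a-1)=1$. Averaging~\eqref{eq:b1} and~\eqref{eq:b2} with weights $\theta$ and $1-\theta$ gives
\[
\E_tC_t\le\Lambda(a)\,\omega+\Lambda(a)\,\theta a\,(\rho-\omega).
\]
The first term is at most $\E_tV_t$. Since $(1-a)+(3a-2)=2a-1$, the AM--GM inequality gives
\[
\Lambda(a)\,\theta a\le s\,\frac{(1-a)(3a-2)}{2a-1}\le s\,\frac{2a-1}{4}=\frac s2\Big(a-\frac12\Big).
\]
By~\eqref{eq:Z}, the second term is therefore at most $\frac s2\E_tZ_t$. This proves~\eqref{eq:local}.
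\end{proof}

{\bf Step 5: combine the estimates.} Take $\QQ$-expectations in~\eqref{eq:account} and apply Lemmas~\ref{lem:decoy}--\ref{lem:conf}. Since $\eta<1/2$, $G\ge2$ and $\delta2^K\le1/L$,
\[
n-K\ge L^*\big(G-\tfrac32\delta2^K\big)\ge L\big(G-\tfrac32\delta2^K\big).
\]
With $\xi=L\delta2^K\in(1/2,1]$, this reads
\[
n\ge\log\frac1{L\delta}+LG+\log\xi-\tfrac32\xi .
\]
The concave function $\log\xi-\frac32\xi$ is at least $-7/4$ on $[1/2,1]$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:end}}

{\bf Upper bound.} A fixed grid of $\lceil1/\epsilon\rceil-1$ queries is $\epsilon$-accurate and reveals nothing. Replicated bisection~\cite{TXX} is the plan of Section~\ref{sec:strategy} with $T=L$, $J=0$ and $R=2^{\lceil\log D\rceil}$. It makes exactly $L-1+L\lceil\log D\rceil$ queries.

\medskip
{\bf Lower bound.} Use the notation and scaling of Appendix~\ref{app:lower}, so that the domain is $[0,L)$. We always have $M\ge1/L$, and privacy gives $\E M\le1/L$. So almost surely every unit interval has $\mu_n$-mass at most $1/L$, and each $[j,j+1)$ has mass exactly $1/L$.

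For $u\in[0,1]$ and $0\le j\le L-2$, comparing $[j+u,j+1+u)$ with $[j,j+1)$ gives
\[
\mu_n([j+1,j+1+u))\le\mu_n([j,j+u)).
\]
Both sides have mean $u/L$, so they are almost surely equal. Taking rational $u$ and using continuity, $\mu_n$ is almost surely $1$-periodic. The same is then true of each $\mu_t=\E[\mu_n\mid\mathcal F_t]$.

Identify the points $0$ and $L$, and count this point as an extra query made at time $0$. Let $O_t$ be the set of offsets in the circle $\mathbb R/\mathbb Z$ all $L$ of whose copies have been queried by time $t$. Then $O_0=\emptyset$, and each query adds at most one offset. Call the components of the complement of $O_t$ the \emph{arcs at time $t$}. By (F1) and periodicity, the density of $\mu_{t+1}$ is constant on each arc at time $t$.

We claim that for each $t$, with positive probability, some arc at time $t$ has positive $\mu_t$-mass and length at least $\min\{1,2^{1-\#O_t}\}$. This is clear for $t=0$. Given such an arc at time $t$, its $\mu_{t+1}$-mass is positive with positive conditional probability, since $(\mu_t)$ is a martingale. That mass is spread uniformly over the arc. If a new offset cuts the arc in two, keep the longer part. The first offset does not shorten the circle. This proves the claim by induction.

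Take such an arc at time $n$, of length $\alpha$. The density of $\mu_n$ is positive on it, so by (F2) all cells in its $L$ copies have length at most $h$. If $O_n=\emptyset$, this applies to every cell, and $n+1\ge\lceil1/\epsilon\rceil$.

Otherwise, each copy of the arc has at least $\lceil\alpha D\rceil-1$ queries in its interior. Since $\lceil y\rceil-1\ge\lceil\log y\rceil$ for all $y>0$, this number is at least $\lceil\log D\rceil+1-\#O_n$. The offsets in $O_n$ account for $L\cdot\#O_n$ further queries. Hence $n+1\ge L(\lceil\log D\rceil+1)$.\qed

\end{document}
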